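# A Short Proof of the Bounds for Sorted Subset Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Given probabilities $p_1\ge\dots\ge p_n$ with sum $\mu$, we want to generate a set that contains each index $i$ independently with probability $p_i$. Bringmann and Panagiotou showed that $\mathcal O(\log n)$ preprocessing time suffices for $\mathcal O(1+\mu)$ expected time per sample, and proved a nearly matching lower bound. We give short proofs of both statements. The algorithm builds one lookup table and sweeps once along a line. The lower bound follows from linearity of expectation.

## 1 Introduction

Simulations often have to decide a large number of independent events, of which only a few occur. Ideally, the cost should depend on the events that occur and not on all the others. Bringmann and Panagiotou [3] studied how much preprocessing this requires when the probabilities are sorted. Here we reprove their main theorem by direct arguments.

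As in [3], we work on a RealRAM, where each of the following takes one step:

- Reading or writing a memory cell, or writing one index to the output.
- Calling $\mathrm{rand}()$, which returns a fresh uniform number in $(0,1)$.
- An arithmetic operation, comparison, rounding, exponential or logarithm.

We put $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

### 1.1 Subset Sampling

An input of SortedSubsetSampling is an array $\mathbf p$ with $1\ge p_1\ge\dots\ge p_n\ge0$. Its sum is denoted by $\mu$. A *preprocessing algorithm* is run once. Afterwards, every call of the *query algorithm* must list a fresh random set that contains each $i\in[n]$ independently with probability $p_i$. Both algorithms are given only $n$ and access to $\mathbf p$, and they must be correct on all sorted inputs.

**Theorem 1 ([3, Theorem 1]).** *SortedSubsetSampling has an algorithm with worst-case preprocessing time $\mathcal O(\log n)$ and expected query time $\mathcal O(1+\mu)$.*

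*Conversely, fix $c>0$ and let $(\log n)^{-c}\le\mu\le n$. There is a sorted input with sum $\mu$ on which every algorithm spends expected time $\Omega(\log n/\log\log n)$ on preprocessing and one query together, as $n\to\infty$.*

Our proof uses one outside result, the basic property of the Poisson process; see [8, Chapter 4].

**Fact.** *Let $x_1<x_2<\cdots$ be the partial sums of independent copies of $-\ln\mathrm{rand}()$. The numbers of these points in disjoint intervals of $[0,\infty)$ are independent. The number in an interval of length $\lambda$ is Poisson distributed with mean $\lambda$, so it is zero with probability $e^{-\lambda}$.*

### 1.2 Earlier Proofs

The upper bound in [3] passes from sorted to unsorted instances, back to sorted ones, and to unsorted ones again. It ends in a base case that builds a Walker alias table [12] for every suffix of the remaining instance. The lower bound isolates one output set and one set of read positions by averaging, estimates the probability of that output on two inputs, and applies the arithmetic-geometric mean inequality. The journal version [4] extends the results to an optimal trade-off between preprocessing and query time. We do not treat that trade-off, and we claim no new bounds.

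Poisson processes are a known route to subset sampling. Fukui and Todo [7] distribute a Poisson number of events with an alias table, and Bogachev, Nuermaimaiti and Voss [2] treat infinite sequences of events by thinning. Closest to our algorithm is the sampler of Liu, Zhang and Li [9] for database joins. Like them, we toss coins for the probabilities above $1/2$ and use Poisson arrivals for the rest. They label each arrival using alias tables, thin it with a further coin, and remove duplicates by hashing. In our algorithm the *position* of an arrival determines both its label and whether it is kept, and duplicates are consecutive. Hence none of these three components is needed, and neither are the reductions of [3].

The other ingredients also have precedents. The dyadic blocks and the estimate (1) below are from [3]. Our table is the proposal array described by Allendorf [1], read as a partition of a line; it is related to the guide tables of Chen and Asau [5]. Luijten and Blöte [10] generate events from left to right by searching cumulative probabilities.

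For the lower bound we apply Nisan's block sensitivity argument [11] to a staircase version of the input $p_i=\alpha/i$ used in [3]. The idea of raising unread entries is also from [3]. We raise one block at a time, fixed in advance, and this removes the calculations. Chewi et al. [6] perturb the same harmonic input in a lower bound for deterministic constructions of rejection envelopes.

Sections 2 and 3 prove the two halves of Theorem 1. Section 4 applies the same arguments to two other problems from [3].

## 2 Subset Sampling on Sorted Probabilities

We represent each index by an interval and report the intervals that contain a Poisson point. There is no time to write down $n$ intervals, so we describe them implicitly. Leaving some gaps between them makes them easy to locate.

**Lemma 1.** *Let $\lambda_1\ge\dots\ge\lambda_n\ge0$, where each $\lambda_i$ can be evaluated in constant time. There are a number $L\le4\sum_i\lambda_i$ and disjoint intervals $I_1,\dots,I_n\subseteq[0,L)$, ordered from left to right and of lengths $\lambda_1,\dots,\lambda_n$, with the following property. After $\mathcal O(\log n)$ preprocessing time we know $L$, and for any $x\in[0,L)$ we can compute in constant time*

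$$\mathrm{find}(x):=\begin{cases} i&\text{if }x\in I_i,\\ 0&\text{if $x$ lies in none of the intervals.}\end{cases}$$

*Proof.* Split $[n]$ into the $m=\lfloor\log n\rfloor+1$ blocks $B_k=\{i\in[n]\mid 2^k\le i<2^{k+1}\}$, $0\le k<m$. Let $w_k=|B_k|\,\lambda_{2^k}$. Every $i\in B_k$ satisfies $\lceil i/2\rceil\le2^k$, so

$$W:=\sum_k w_k\le\sum_{i=1}^n\lambda_{\lceil i/2\rceil}\le2\sum_{i=1}^n\lambda_i.\tag{1}$$

If $W=0$, take $L=0$ and let all intervals be empty. Otherwise, cut $[0,\infty)$ into half-open *cells* of length $\delta=W/m$, numbered from 0. For $k=0,\dots,m-1$ in turn, give the next $\lceil w_k/\delta\rceil$ cells to $B_k$, and let $a_k$ be the point where they begin. This uses at most $W/\delta+m=2m$ cells. They form an interval $[0,L)$ with $L\le2W\le4\sum_i\lambda_i$. The preprocessing stores $\delta$, $L$, the $a_k$, and a table with the owner of each used cell. This takes time $\mathcal O(m)$.

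The cells of $B_k$ have room for $|B_k|$ consecutive slots of length $\lambda_{2^k}$. Since $\lambda_i\le\lambda_{2^k}$ for $i\in B_k$, we can put each interval at the start of its own slot:

$$I_i=[s_i,\,s_i+\lambda_i),\qquad s_i=a_k+(i-2^k)\lambda_{2^k}.$$

To compute $\mathrm{find}(x)$, look up the owner $B_k$ of cell $\lfloor x/\delta\rfloor$. As $B_k$ owns a cell, $\lambda_{2^k}>0$. The only index whose interval can contain $x$ is $i=2^k+\lfloor(x-a_k)/\lambda_{2^k}\rfloor$. Return $i$ if $i\in B_k$ and $x\in I_i$, and return 0 otherwise. □

*Proof (Theorem 1, upper bound).* For preprocessing, apply Lemma 1 to

$$\lambda_i=-\ln\bigl(1-\min\{p_i,\tfrac12\}\bigr).$$

These numbers are sorted, and we evaluate them only when needed. Since $-\ln(1-t)\le2t$ on $[0,\frac12]$, we have $L\le8\mu$. A query runs as follows.

```
j := 0
while j < n and p[j+1] > 1/2:
    j := j + 1
    if rand() ≤ p[j]: output j

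x := −ln rand()
while x < L:
    i := find(x)
    if i > j: output i and set j := i
    x := x − ln rand()
```

Let $h\le2\mu$ be the number of probabilities above $1/2$. The first loop decides the indices $1,\dots,h$ by independent coins and ends with $j=h$.

The second loop visits the Poisson points in $[0,L)$ from left to right, so the nonzero values of $\mathrm{find}(x)$ never decrease. It therefore outputs exactly those $i>h$ for which $I_i$ contains a point, each of them once. By the Fact, these events are independent and have probabilities $1-e^{-\lambda_i}=p_i$. They are also independent of the coins in the first loop, so the output has the required distribution. A query does not change the stored data, so different queries are independent.

The first loop has $h$ iterations and the second has $L$ in expectation. Hence the expected query time is $\mathcal O(1+h+L)=\mathcal O(1+\mu)$. □

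## 3 Lower Bound for Sorted Probabilities

We regard the preprocessing and the first query as a single randomized algorithm. A run *touches* a set $B\subseteq[n]$ if it reads $p_i$ or outputs $i$ for some $i\in B$. We construct an input with many disjoint blocks, each of which must be touched with probability more than $1/2$.

**Lemma 2.** *Let $2\le\beta\le n$ be an integer, let $K=\lfloor\log_\beta n\rfloor$, and let $K/\beta\le\mu\le n$. There is a sorted input with sum $\mu$ on which every algorithm needs at least $K/2$ steps in expectation to produce one sample.*

*Proof.* If $\mu>K$, any sorted input with sum $\mu$ works, because the expected output size is $\mu$. So assume that $\alpha:=\mu/K$ lies in $[1/\beta,1]$.

Starting at index 1, form consecutive blocks $B_0,\dots,B_{K-1}$ with $|B_k|=\beta^k$. Their total size is less than $\beta^K\le n$. Set $p_i=\alpha\beta^{-k}$ for $i\in B_k$, and $p_i=0$ after the last block. This input $\mathbf p$ is sorted and has sum $\alpha K=\mu$.

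Fix $k$, and obtain $\mathbf p'$ from $\mathbf p$ by raising the entries in $B_k$ to $\beta^{-k}$. Then $\mathbf p'$ is again a sorted input, since $\beta^{-k}\le1$ and $\beta^{-k}\le\alpha\beta^{-(k-1)}$. On $\mathbf p'$, the output contains an element of $B_k$ with probability

$$1-(1-\beta^{-k})^{\beta^k}\ge1-1/e>1/2.$$

Now run the algorithm on $\mathbf p$ and on $\mathbf p'$ with the same random numbers. The two runs agree until they first touch $B_k$, so either both touch it or neither does. Hence the run on $\mathbf p$ touches $B_k$ with probability more than $1/2$.

Summing over $k$, the run on $\mathbf p$ touches at least $K/2$ blocks in expectation. The blocks are disjoint, so each touched block costs a separate step. □

*Proof (Theorem 1, lower bound).* Take $\beta=\lceil(\log n)^{c+1}\rceil$, which lies in $[2,n]$ for large $n$. Since $K\le\log n$, we have $K/\beta\le(\log n)^{-c}\le\mu$. Lemma 2 gives expected time at least $\frac12\lfloor\log_\beta n\rfloor=\Omega(\log n/\log\log n)$. □

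The same lemma shows that the preprocessing time in Theorem 1 is optimal, as is known from [4]. Suppose that the expected query time is at most $C(1+\mu)$ for an integer constant $C\ge1$. Taking $\beta=4C$ and $\mu=K/\beta$, we find that the preprocessing needs at least $K/2-C-K/4=\Omega(\log n)$ steps.

## 4 Relaxations and Variants

The arguments above also give Theorems 2 and 3 of [3].

**Unsorted Input** Here $\mathcal O(n)$ preprocessing time suffices for $\mathcal O(1+\mu)$ expected query time. List the indices with $p_i>1/2$ and set $\lambda_i=0$ for them. For all other indices set $\lambda_i=-\ln(1-p_i)$. Carry out the construction of Lemma 1 with $m=n$ blocks, where block $\{i\}$ has weight $\lambda_i$ and a single slot of that length. Then $W=\sum_i\lambda_i$, and sortedness is not needed. A query tosses coins for the at most $2\mu$ listed indices and then runs the second loop, starting with $j=0$.

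Conversely, take any input and any $i$. Raising $p_i$ to 1 forces the algorithm to output $i$. By the comparison of runs in Lemma 2, the algorithm touches $\{i\}$ almost surely on the original input as well. Thus preprocessing and one query take at least $n$ steps.

**Proportional Sampling** Let $p_1\ge\dots\ge p_n\ge0$ have sum $\mu>0$, and suppose that we want a single index, equal to $i$ with probability $p_i/\mu$. Apply Lemma 1 with $\lambda_i=p_i$, and evaluate $\mathrm{find}(L\cdot\mathrm{rand}())$ until the result is nonzero. One trial returns $i$ with probability $p_i/L$. So the result has the required distribution, and the expected number of trials is $L/\mu\le4$. This gives $\mathcal O(\log n)$ preprocessing time and $\mathcal O(1)$ expected query time.
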